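# Characterizing Barren Plateaus at Finite Depth, Without 2-Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontana et al. expressed the gradient variance of a parameterized quantum circuit through its dynamical Lie algebra (DLA), assuming that the circuit forms a 2-design. Later extensions keep this assumption, although it can fail up to exponential depth for a DLA of dimension four. We prove a finite-depth version of their theorem that assumes neither a design nor a spectral gap. Let $d$ be the DLA dimension, $K$ the number of commuting blocks in a layer, and $M_\ell$ the largest squared gradient attainable with $\ell$ layers on each side of a gate. If the gate order is symmetric under reversal, then beyond $\tilde{\mathcal O}(K^2d^4\ell^2/\epsilon^2)$ layers on each side the variance at random angles is at least $2e^{-\epsilon}M_\ell/d^2$. The constant 2 and the power of $\ell$ are optimal. For any gate order, the same bound holds on average over the depth. At a prescribed depth it holds with a loss that is exponential in $K$ up to logarithms, and an exponential loss is unavoidable. These bounds determine when an ansatz with polynomial DLA is trainable at polynomial depth.

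## I. Introduction

A variational quantum algorithm is hard to train from a random start if its gradients are exponentially small, a situation called a barren plateau (BP) [1]. Larocca et al. conjectured that the gradient variance is governed by the dimension of the DLA [2]. Fontana et al. confirmed this with an exact formula [3], and Ragone et al. independently found its counterpart for the cost function [4].

The formula of Ref. [3] has two hypotheses. The first is that the observable lies in the DLA. This has since been removed, for matchgates [5] and then in general [6, 7]. The second is that the random circuits on both sides of the differentiated gate are 2-designs for the dynamical group. This hypothesis remains in the later formulas. Ref. [3] justifies it when the generators are sampled from an orthogonal basis of the DLA, and asks whether a smaller set would do. Practical ansätze use only a generating set, and for these the formula can be wrong by an exponential factor at every polynomial depth.

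Here we remove the second hypothesis, with no restriction on the algebraic form of the generators. We show that after polynomially many layers the second moments of the circuit are invariant, up to a small multiplicative error, under every short circuit. This holds however far the circuit is from mixing. It yields the formula of Ref. [3] whenever short circuits can express a design. When they cannot, it yields lower bounds with the same factor $1/d^2$.

## II. Results

### A. General Framework

**Definition (Periodic ansatz).** A periodic ansatz on $n$ qubits consists of a state $\rho$, a Hermitian observable $O$, and a circuit $U$ made of $L$ repetitions of a layer. A layer applies blocks $1,\dots,K$ in this order. Each block is a product of gates $e^{-\theta H}$ with mutually commuting skew-Hermitian generators $H$. Every gate is periodic in $\theta$ and has its own angle. The cost is $\operatorname{Tr}(U\rho U^\dagger O)$.

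One may always use one generator per block, as in Ref. [3]. The generators generate the DLA $\mathfrak g$, and the gates generate a closed group $G$. The ansatz is a *Lie algebra supported ansatz* (LASA) if $iO\in\mathfrak g$ [3].

Angles are initialized independently and uniformly over a period, so every partial derivative has mean zero. Fix a generator $H$ in block $k$. We write $\mathrm{GradVar}_{a,b}$ for the variance of the derivative with respect to its angle in a layer that has $a$ layers before it and $b$ after it. Thus $L=a+b+1$. A BP means that all these variances are $e^{-\Omega(n)}$.

**Definition (Reversible ansatz).** An ansatz is *reversible* if there is an integer $c$ such that blocks $j$ and $c-j$ have the same generators for every $j$, with indices modulo $K$.

Every ansatz with $K=2$ is reversible. This includes the quantum alternating operator ansatz (QAOA) and the Hamiltonian variational ansatz for the transverse-field Ising model. Symmetric Trotter layers are reversible for any generators.

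### B. Depth–BP Connection

Every derivative associated with $H$ has the form
$$\partial(U_-,U_+)=\operatorname{Tr}\big(U_-\rho U_-^\dagger\,[H,U_+^\dagger OU_+]\big),$$
where $U_-$ and $U_+$ are the circuits before and after the point of differentiation. The main theorem of Ref. [3] states that, for a LASA and independent Haar-random $U_\pm\in G$,
$$\mathbb E\,\partial(U_-,U_+)^2=\sum_\alpha\frac{\|H_{\mathfrak g_\alpha}\|_{\rm K}^2\,\|O_{\mathfrak g_\alpha}\|_{\rm F}^2\,\|\rho_{\mathfrak g_\alpha}\|_{\rm F}^2}{d_{\mathfrak g_\alpha}^2}.\tag{1}$$
Here the $\mathfrak g_\alpha$ are the simple ideals of $\mathfrak g$, subscripts denote orthogonal projections, and K and F denote the Killing and Frobenius norms.

Equation (1) cannot hold in general at polynomial depth, as the standard lower bound for search [8] shows. Take $\rho=|+\rangle\langle+|^{\otimes n}$ and $O=|0\rangle\langle0|^{\otimes n}$, with generators $iO$ and $i\rho$. Then $\mathfrak g\cong\mathfrak u(2)$, and (1) equals $1/18$. But a layer changes the modulus of the amplitude of $|0\rangle^{\otimes n}$ by at most $2\cdot2^{-n/2}$. The cost therefore lies in $[0,(2L+1)^22^{-n}]$. It is a sinusoid of frequency one in each angle, so every gradient variance is at most $(2L+1)^44^{-n}$.

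A finite-depth theory must therefore account for what short circuits can do.

**Definition (Reachable gradient).** Let $M_\ell$ be the maximum of $\partial(V_-,V_+)^2$ over all $\ell$-layer circuits $V_\pm$ of the ansatz.

Padding with zero angles shows that $M_\ell$ is nondecreasing and that
$$\mathrm{GradVar}_{a,b}\le M_L.\tag{2}$$

### C. Representation Theoretic Notation

Let $W$ be any nonzero real space of Hermitian operators that is invariant under conjugation by $G$ and contains $O$ or $\rho$. Put $d=\dim W$. For a LASA one can take $W=i\mathfrak g$, so that $d=d_{\mathfrak g}$. Invariant spaces of this kind also appear in Refs. [5, 7, 9].

We give $W$ the Frobenius inner product and write $o,r$ for the projections of $O,\rho$ onto it. A circuit $U$ acts on $W$ by the orthogonal map $\hat U:X\mapsto U^\dagger XU$, and $H$ acts by the antisymmetric map $A=[H,\cdot]$. Then
$$\partial(U_-,U_+)=\langle r,\hat U_-A\hat U_+o\rangle,\qquad \partial(U_-,U_+)^2\le\Lambda:=4\|H\|_{\rm op}^2\|O\|_{\rm op}^2.$$

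For nonnegative numbers or positive semidefinite matrices, $X\approx_\delta Y$ means $e^{-\delta}Y\preceq X\preceq e^\delta Y$.

A compact connected subgroup of $G$ is *$\ell$-expressible* if some probability distribution on $\ell$-layer circuits is a 2-design for it. It suffices that each of its elements be an $\ell$-layer circuit up to phase.

Throughout, $\ell\ge0$ is an integer and $0<\epsilon\le1$. Let $L_*$ be the least positive integer satisfying
$$L_*\ge256\,K^2d^4(\ell+2)^2\epsilon^{-2}\log(2dL_*).\tag{3}$$

### D. Finite-Depth Theory of BPs

Our first result takes the place of Haar invariance.

**Theorem 1 (Insertion invariance).** *Consider any periodic ansatz and any $a,b\ge L_*$. Let $U_-$ and $U_+$ be independent, randomly initialized circuits of $a$ and $b$ layers. For all $\ell$-layer circuits $V_\pm$,*
$$\mathrm{GradVar}_{a,b}\approx_\epsilon\mathbb E\,\partial(V_-U_-,\,U_+V_+)^2.\tag{4}$$
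*In particular, for a LASA with $\ell$-expressible $G$, the variance is given by (1) up to a factor $e^{\pm\epsilon}$.*

The next theorem is the central result. It requires neither mixing nor expressibility of $G$.

**Theorem 2 (Reversible variance).** *For every reversible ansatz and all $a,b\ge L_*$,*
$$\frac{2e^{-\epsilon}M_\ell}{d^2}\le\mathrm{GradVar}_{a,b}\le M_L.\tag{5}$$
*Suppose also that the ansatz is a LASA and $W=i\mathfrak g$. If an $\ell$-expressible subgroup has a Lie algebra $\mathfrak h$ containing $iO$ and $H$, with simple ideals $\mathfrak h_\alpha$, then*
$$\mathrm{GradVar}_{a,b}\ge e^{-2\epsilon}\sum_\alpha\frac{\|H_{\mathfrak h_\alpha}\|_{\rm K}^2\,\|O_{\mathfrak h_\alpha}\|_{\rm F}^2\,\|\rho_{\mathfrak h_\alpha}\|_{\rm F}^2}{d_{\mathfrak g}^2},\tag{6}$$
*where the Killing norms are those of the $\mathfrak h_\alpha$.*

For an arbitrary gate order we have the following.

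**Theorem 3 (General variance).** *Consider any periodic ansatz with $\Lambda>0$.*

*(i) If $a,b$ are independent geometric random variables on $\{0,1,\dots\}$ with mean $\bar L\ge64Kd(\ell+1)^2/\epsilon^2$, then*
$$\mathbb E_{a,b}\,\mathrm{GradVar}_{a,b}\ge\frac{2e^{-\epsilon}M_\ell}{d^2}.$$

*(ii) For all fixed $a,b\ge L_*$,*
$$\mathrm{GradVar}_{a,b}\ge\frac\Lambda8\left(\frac{M_\ell}{2d^3\Lambda}\right)^{80K\log(3KdL)}.$$

### E. Interpretation of Results

Theorems 2 and 3 turn one large gradient of a short circuit into a large variance for a deeper circuit. This gives a necessary and sufficient condition for trainability.

**Corollary 4 (Trainability criterion).** *Suppose that $K$, $d$ and $\Lambda$ are polynomially bounded in $n$. The following are equivalent:*

1. *$\mathrm{GradVar}_{a,b}\ge1/\mathrm{poly}(n)$ for some polynomially bounded $a,b$.*
2. *$M_\ell\ge1/\mathrm{poly}(n)$ for some polynomially bounded $\ell$.*

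*When they hold, a reversible ansatz has inverse-polynomial variance for all $a,b$ above a polynomial threshold. Any ansatz has variance at least $e^{-\mathcal O(K\log^2n)}$ for all polynomially bounded $a,b$ above that threshold.*

The factor $2/d^2$ in (5) is optimal. Suppose that $\ell$-layer circuits induce all of $\mathrm{SO}(d)$ on $W$, and that $A$ generates a rotation in one plane. Averaging (4) over Haar-random $\hat V_\pm$ gives
$$\mathrm{GradVar}_{a,b}\approx_\epsilon\|A\|_{\rm F}^2\|o\|^2\|r\|^2/d^2=2M_\ell/d^2.$$
This applies to the one-qubit LASA generated by the Pauli operators $\mathsf X,\mathsf Z$, where $d=3$. By the Givens decomposition it also applies, for large $\ell$, to the two blocks $\{i\mathsf Z_j\}$ and $\{i\mathsf X_j\mathsf X_{j+1}\}$ with $O=\mathsf X_1$. There $W$ is the span of the $2n$ Majorana operators.

The power $\ell^2$ in (3) is also optimal. In the search example, fix the depth and let $n\to\infty$. Let $\zeta$ be $2^{n/2}$ times the ratio of the marked amplitude to the unmarked amplitude. In the limit, $\zeta$ starts at 1, the two gates rotate it about 0 and about 1, and $2^n$ times the cost equals $|\zeta|^2$. Thus $\zeta$ is the endpoint of a planar chain of unit rods, with the angles as joints. At a joint separating $j$ rods from $j'$ rods, the derivative of $|\zeta|^2$ has variance $2jj'$ and maximal square $4(jj')^2$. Hence $4^n\mathrm{GradVar}_{a,a}=\mathcal O(a^2)$ and $4^nM_\ell=\Omega(\ell^4)$, so (5) forces $a=\Omega(\ell^2)$.

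Finally, Corollary 4 excludes a BP for every gate order when its conditions hold and $K=o(n/\log^2n)$. This range of $K$ is optimal up to the logarithms.

**Theorem 5 (Depth-induced BP).** *For all large $n$ and every $L\ge n^3$, there is a LASA on $n+1$ qubits with the following properties. It has $K=2n+2$ generators of norm one, $\|O\|_{\rm op}\le1$, and $\mathfrak g\cong\mathfrak{su}(2n+2)$. Every generator has $M_0\ge1/2$. At depth $L$, every partial derivative has variance $e^{-\Omega(n)}$, uniformly in $L$.*

In particular, reversibility cannot be dropped from Theorem 2.

### F. Variance Bound for QAOA

For two blocks there is a bound with no depth threshold.

**Theorem 6 (Every depth).** *If $K=2$, $a'\ge a$ and $b'\ge b$, then*
$$\mathrm{GradVar}_{a',b'}\ge\mathrm{GradVar}_{a,b}/d^2.$$
*In particular, consider QAOA with layers $e^{-i\beta H_M}e^{-i\gamma H_C}$ and $O=H_C$. Suppose that each Hamiltonian has integer spectrum in an interval of length $w$, and that the initial state $\psi$ is the unique ground state of $H_M$. Put $\Delta=\langle H_C^2\rangle_\psi-\langle H_C\rangle_\psi^2$. Then every angle, at every depth, satisfies*
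$$\mathrm{GradVar}_{a,b}\ge\frac{4\Delta^2}{w^2d^4}.$$

For MaxCut with $m\ge1$ edges and $\psi=|+\rangle^{\otimes n}$, one has $\Delta=m/4$. With the Grover mixer $H_M=-|\psi\rangle\langle\psi|$, the state stays in a space of dimension at most $m+1$, so we may take $d\le(m+1)^2$. Every angle then has variance at least $\frac14(m+1)^{-8}$, on every graph.

### G. Comparison with Previous Approaches

The most general exact formulas known to us are those of Alcântara, Morais and Chaves [6] and of Xie, Szpankowski and Grama [7]. They allow arbitrary observables and assume 2-designs. Ragone et al. bound the finite-depth error additively, through the spectral gap of one layer [4]. That gap can be exponentially small, as the search example shows. Our threshold involves no gap, and our errors are multiplicative.

When $G$ is expressible, an additive form of the last claim of Theorem 1 can also be reached by the usual comparison of diameter and gap [10]. Equations (4)–(6) and Theorem 3 apply even when no useful gap exists.

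Earlier design-free bounds treat particular gates, such as Pauli rotations [11] and beam splitters [12]. Ref. [13] writes finite-depth effects as corrections that depend on a sampling density over an approximating group. For the Grover mixer, Ref. [14] excluded BPs at large depth. Bakalov and Grantcharov then bounded the variance of the cost, and of the derivative in the last mixing angle, at every depth [15]. Theorem 6 covers all angles and general mixers, though we do not claim a better polynomial in their case.

Several of our tools have classical ancestors. Lemma 7 below is a matrix form of the return bound $p_{2t}(x,x)\ge1/d$ for symmetric Markov chains. For a single group average it is a Pimsner–Popa inequality [16], and its trace argument is familiar from optimal design [17]. The determinant pigeonhole in Lemma 9 follows an idea of Colding and Minicozzi [18] and of Kleiner [19]. Lemma 10 compares products and sums of projections in the manner of the detectability lemma [20].

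## III. Discussion

For an ansatz with polynomial DLA, trainability at polynomial depth is decided by whether some short circuit has a non-negligible gradient. Convergence to Haar measure is not required.

The results have limits. When $G$ is not expressible, we obtain bounds and not a closed formula. The bounds are useful only when $d$ is small, and the powers of $K$ and $d$ in (3) have not been optimized. For a non-reversible ansatz with bounded $K\ge3$ at a prescribed depth, our bound is only inverse quasi-polynomial. We do not know whether it can be made inverse polynomial.

## IV. Methods

### A. The Second-Moment Connection

The random block $k$ acts on $W$ as a Haar-random element of a torus $G_k$. In this section a *layer* is a product $g_1\cdots g_K$ with $g_j\in G_j$. For a matrix $X$ on $W$, put
$$g\cdot X=gXg^T,\qquad P_jX=\int_{G_j}g\cdot X\,dg,\qquad T=P_1\cdots P_K.$$
Each $P_j$ is an orthogonal projection for the trace inner product. It is also *positive*, meaning that it preserves positive semidefiniteness. The relation $\approx_\delta$ is preserved by positive maps and by averaging, and its errors add along chains. Inverses and determinants of semidefinite matrices are taken on their ranges.

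A Haar-random element of $G_k$ has the law of a product of two independent ones, and $A$ commutes with $G_k$. Placing one factor on each side of $A$ gives
$$\mathrm{GradVar}_{a,b}=\operatorname{Tr}(\tau A\sigma A^T),\tag{7}$$
where
$$\sigma=P_k\cdots P_K\,\sigma_0,\quad\sigma_0=T^b(oo^T),\qquad\tau=P_k\cdots P_1\,\tau_0,\quad\tau_0=T^{*a}(rr^T).$$

We use three lemmas, proved in the Appendix. They hold for any orthogonal action of the tori on a Euclidean space of dimension $d$.

**Lemma 7 (Return inequality).** *Let $\Phi X=\mathbb E[g\cdot X]$ for a random orthogonal matrix $g$. Then $\Phi^*\Phi X\succeq X/d$ for all $X\succeq0$.*

Since $P_j=P_j^*P_j$, every palindromic product of the $P_j$ has the form $\Phi^*\Phi$. In particular, $X\preceq d\,P_jX$.

**Lemma 8 (Determinant increment).** *Suppose that $X\succeq0$ and $TX$ have the same range, and let $\eta=\log\det TX-\log\det X$. Then $\eta\ge0$. If $\eta\le1$, then $g\cdot X\approx_{4\sqrt{K\eta}}X$ for every layer $g$.*

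**Lemma 9 (Almost invariance).** *Let $N$ be a positive integer with $\delta:=8Kd^2\sqrt{\log(2dN)/N}\le1$. Then $g\cdot T^tX\approx_\delta T^tX$ for all $t\ge N$, all $X\succeq0$ and all layers $g$.*

Reversing the order of the blocks gives the same statements for $T^*$ and $g^T$.

### B. Proof of Theorem 1

Apply Lemma 9 with $N=L_*$, so that $\delta\le\epsilon/(2\ell+4)$. The map $P_k\cdots P_K$ is an average of layers whose first $k-1$ blocks are trivial. Hence $\sigma\approx_\delta\sigma_0$, and likewise $\tau\approx_\delta\tau_0$.

Let $u=\hat V_-$ and $v=\hat V_+$. Applying the lemma once per layer gives $v\cdot\sigma_0\approx_{\ell\delta}\sigma_0$ and $u^T\cdot\tau_0\approx_{\ell\delta}\tau_0$. Therefore
$$\sigma\approx_{(\ell+1)\delta}v\cdot\sigma_0,\qquad\tau\approx_{(\ell+1)\delta}u^T\cdot\tau_0.\tag{8}$$
The right side of (4) is $\operatorname{Tr}\big((u^T\cdot\tau_0)A(v\cdot\sigma_0)A^T\big)$. The trace in (7) is monotone in both $\sigma$ and $\tau$, so (4) follows.

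If $G$ is $\ell$-expressible, average (4) over independent $V_\pm$ drawn from the design. By Haar invariance the right side becomes (1). ∎

### C. Proof of Theorem 2

Choose $j\in\{1,\dots,K\}$ with $j\equiv c\pmod K$. Then $P_j\cdots P_KT^b$ is a palindrome, and Lemmas 7 and 9 give
$$oo^T/d\preceq P_j\cdots P_K\,\sigma_0\preceq e^\delta\sigma_0.\tag{9}$$
The palindrome $P_{j'}\cdots P_1T^{*a}$, with $j'\equiv c-1$, gives $rr^T/d\preceq e^\delta\tau_0$ in the same way.

Let $u,v$ attain $M_\ell$. Put $x=vo$, $y=u^Tr$ and $\kappa=e^{-\epsilon/2}/d$. By (8) and (9),
$$\sigma\succeq\kappa\,xx^T,\qquad\tau\succeq\kappa\,yy^T.\tag{10}$$
Thus $x=\sigma^{1/2}x'$ and $y=\tau^{1/2}y'$, with $\|x'\|^2,\|y'\|^2\le1/\kappa$. For $B=\tau^{1/2}A\sigma^{1/2}$ we obtain
$$M_\ell=\langle y',Bx'\rangle^2\le\|B\|_{\rm op}^2/\kappa^2.$$

Both $\sigma$ and $\tau$ are $G_k$-invariant, so they commute with $A$. Hence $B^TB$ commutes with $A$ and vanishes on $\ker A$. If $\xi$ is an eigenvector of $B^TB$ with positive eigenvalue, then $A\xi$ is a nonzero eigenvector with the same eigenvalue, and it is orthogonal to $\xi$. Consequently
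$$\mathrm{GradVar}_{a,b}=\|B\|_{\rm F}^2\ge2\|B\|_{\rm op}^2\ge2\kappa^2M_\ell.\tag{11}$$
Together with (2), this proves (5).

For (6), let $\bar\sigma,\bar\tau$ be the averages of $\sigma_0,\tau_0$ over the subgroup. Averaging (4) over its design gives
$$\mathrm{GradVar}_{a,b}\ge e^{-\epsilon}\operatorname{Tr}(\bar\tau A\bar\sigma A^T).$$
Also $\bar\sigma\approx_{\ell\delta}\sigma_0$, so $\bar\sigma\succeq\kappa\,oo^T$ by (9). Similarly $\bar\tau\succeq\kappa\,rr^T$.

Let $\Pi_\alpha$ project onto $i\mathfrak h_\alpha$. The Schur complement of $\bar\sigma$ onto $i\mathfrak h$ is the largest semidefinite matrix below $\bar\sigma$ that is supported on $i\mathfrak h$. It is therefore invariant under the subgroup, and it dominates $\kappa\,oo^T$.

The simple ideals are nontrivial, irreducible and pairwise non-isomorphic. By Schur's lemma, this matrix equals $\sum_\alpha s_\alpha\Pi_\alpha$ plus a semidefinite term on the center. Compressing to $i\mathfrak h_\alpha$ gives $s_\alpha\ge\kappa\|\Pi_\alpha o\|^2$. Likewise $\Pi_\alpha\bar\tau\Pi_\alpha=t_\alpha\Pi_\alpha$ with $t_\alpha\ge\kappa\|\Pi_\alpha r\|^2$. Since $A$ commutes with $\Pi_\alpha$,
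$$\operatorname{Tr}(\bar\tau A\bar\sigma A^T)\ge\sum_\alpha s_\alpha t_\alpha\|A\Pi_\alpha\|_{\rm F}^2.$$
Finally, $\|A\Pi_\alpha\|_{\rm F}=\|H_{\mathfrak h_\alpha}\|_{\rm K}$, which gives (6). ∎

### D. Proof of Theorem 3

*Part (i).* We may assume $o,r\ne0$. Let $\lambda=\bar L/(\bar L+1)$. The averaged variance is still given by (7), now with
$$\sigma_0=(1-\lambda)\sum_{t\ge0}\lambda^tT^t(oo^T)=(1-\lambda)\,oo^T+\lambda T\sigma_0,\tag{12}$$
and similarly for $\tau_0$.

We have $\lambda T\sigma_0\preceq\sigma_0\preceq d^KT\sigma_0$. So Lemma 8 applies with $0\le\eta\le d\log(1/\lambda)\le d/\bar L$. It follows as before that (8) holds, with $\delta=4\sqrt{Kd/\bar L}\le\epsilon/(2\ell+2)$.

Let $d'$ be the rank of $\sigma_0$. Multiplying (12) by $\sigma_0^{-1}$ and taking the trace gives
$$d'=(1-\lambda)\langle o,\sigma_0^{-1}o\rangle+\lambda\operatorname{Tr}(\sigma_0^{-1}T\sigma_0).$$
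By the arithmetic–geometric mean inequality, the last trace is at least $d'e^{\eta/d'}\ge d'$. Hence $\langle o,\sigma_0^{-1}o\rangle\le d$, which means $\sigma_0\succeq oo^T/d$. The same argument gives $\tau_0\succeq rr^T/d$. So (10) holds, and (11) finishes the proof.

*Part (ii).* We deform $T$ analytically into a self-adjoint map. Put $Q_j=\mathrm{id}-P_j$ and $p=1/(40K)$, and define the radii
$$z_1=\frac1{3KdL},\qquad z_2=1-p,\qquad z_3=1-\frac p2.$$
On complex matrices, with the Frobenius norm, define
$$R_z=(P_1+zQ_1)\cdots(P_K+zQ_K),\qquad S=\mathrm{id}-p\sum_jQ_j,$$
$$T_z=R_z+\phi(z)\,(S-R_{z_2}),\qquad\phi(z)=\Big(\frac z{z_2}\Big)^K\frac{p^2}{(1-z)^2}.$$
Then $T_0=T$ and $T_{z_2}=S$.

Say that a map is *dominated* by a positive map $\Phi$ if it equals $\sum_ic_i\Phi_i$, where $c_i\in\mathbb C$, each $\Phi_i$ is positive, and $\Phi-\sum_i|c_i|\Phi_i$ is positive. Domination passes to sums and products. If $\Psi$ is dominated by $\Phi$, then $|r^T\Psi(oo^T)r|\le r^T\Phi(oo^T)r$. The Appendix proves the following.

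**Lemma 10.** *For $|z|\le z_3$, the map $T_z$ is a contraction. For $|z|\le1/(3d)$, it is dominated by $e^{3Kd|z|}T$.*

We first normalize $r$ and $o$. The matrix $\Sigma=\int_Gg\cdot rr^Tdg$ commutes with $G$ and with $A$, and $rr^T\preceq d\,\Sigma$ by Lemma 7. Replacing $(r,o)$ by $(\Sigma^{-1/2}r,\Sigma^{1/2}o)$ therefore leaves every value of $\partial$ unchanged. After the replacement, $\|r\|^2\le d$. Also $\|o\|^2$ is the Haar mean of the squared cost, which is at most $\|O\|_{\rm op}^2$.

Let $u,v$ attain $M_\ell$, and put $\mathcal AX=(uAv)X(uAv)^T$. The function
$$F(z)=r^T\big[T_z^a\,\mathcal A\,T_z^b(oo^T)\big]r$$
is holomorphic in the unit disc. Theorem 1 gives $F(0)\le e\,\mathrm{GradVar}_{a,b}$. Lemma 10 and $\|A\|_{\rm op}\le2\|H\|_{\rm op}$ give
$$\max_{|z|=z_3}|F|\le d\Lambda,\qquad\max_{|z|=z_1}|F|\le eF(0).$$

The map $S=\frac{39}{40}\mathrm{id}+p\sum_jP_j$ is a self-adjoint average of orthogonal conjugations. Lemma 7 applies to its even powers, so $S^tX\succeq\frac{39}{40d}X$ for all $t\ge0$ and $X\succeq0$. Hence $F(z_2)\ge M_\ell/(2d^2)$.

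Hadamard's three-circle theorem says that $\log\max_{|z|=s}|F|$ is convex in $\log s$. Therefore
$$\frac{M_\ell}{2d^3\Lambda}\le\Big(\frac{eF(0)}{d\Lambda}\Big)^\vartheta,\qquad\vartheta=\frac{\log(z_3/z_2)}{\log(z_3/z_1)}\ge\frac1{80K\log(3KdL)}.$$
The left side is at most 1 and $e^2<8$, so the claim follows. ∎

### E. Proof of Corollary 4

By (2), the first condition implies the second. For the converse, use Theorem 3(i) with $\epsilon=1$ and $\bar L=64Kd(\ell+1)^2$. We have $\Pr(a>t)\le e^{-t/(\bar L+1)}$ and $\mathrm{GradVar}_{a,b}\le\Lambda$. So the pairs with
$$\max(a,b)>(\bar L+1)\log(2ed^2\Lambda/M_\ell)$$
contribute at most $M_\ell/(ed^2)$ to the mean. Some remaining pair therefore has variance at least $M_\ell/(ed^2)$. The last two claims follow from Theorems 2 and 3(ii). ∎

### F. Proof of Theorem 5

In this construction each layer produces a small geometric phase, and the phases add up to a rotation that carries the state away from the observable.

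Let $\mathcal V$ be the symmetric subspace of $n$ qubits tensored with one ancilla, so $\dim\mathcal V=K=2n+2$. We define all operators on $\mathcal V$, and extend the generators, state and observable by zero. Let $\mathbf J$ be the collective spin, and let $\mathsf X,\mathsf Y,\mathsf Z$ act on the ancilla. With $h=L^{-1/2}$ and $\mathbf n_t=(\cos\frac{2\pi t}K,\sin\frac{2\pi t}K,0)$, put
$$C_t=e^{-ih(\mathbf n_t\cdot\mathbf J)\otimes\mathsf Z},\qquad H_t=i\,C_t(1\otimes\mathsf X)C_t^\dagger,$$
$$\rho=|+\rangle\langle+|^{\otimes n}\otimes\tfrac{1+\mathsf Z}2,\qquad\Pi=|+\rangle\langle+|^{\otimes n}\otimes\tfrac{1+\mathsf Y}2,\qquad O=\Pi-\tfrac1K1_{\mathcal V}.$$
The generators $H_t$ have period $K$ in $t$. We have $\|H_t-i\otimes\mathsf X\|_{\rm op}\le hn\to0$ and $\operatorname{Tr}(\rho[i\otimes\mathsf X,\Pi])=-1$. Hence $M_0=1+o(1)$ for every generator.

*The mean state.* Averaging $e^{-i\theta\mathsf X}$ over $\theta$ flips the ancilla with probability $1/2$. The mean output state is therefore a mixture over independent uniform signs $s_t$, where $s_t$ is the value of $\mathsf Z$ after gate $t$. Let $E_t$ and $E_z$ generate rotations of $\mathbb R^3$ about $\mathbf n_t$ and about the $z$ axis. Between gates $t$ and $t+1$, the factor $C_{t+1}^\dagger C_t$ rotates the Bloch vector of every spin by
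$$\mathcal R_t=e^{-s_thE_{t+1}}e^{s_thE_t}.$$
The total rotation is $\mathcal R=\mathcal R_{KL-1}\cdots\mathcal R_1$, apart from two end factors within $h$ of the identity.

We have $\|\mathcal R_t-1\|\le h\|E_{t+1}-E_t\|\le2\pi h/K$ and $[E_t,E_{t+1}]=\sin(2\pi/K)E_z$. Odd powers of $h$ vanish in the mean, so
$$\mathbb E\mathcal R_t=1+\tfrac{h^2}2\big((E_t-E_{t+1})^2+[E_t,E_{t+1}]\big)+\mathcal O(h^4)=e^{\pi h^2E_z/K}+\mathcal O(h^2/K^2+h^4).$$
The factors are independent and their means are contractions. Hence
$$\mathbb E\mathcal R=e^{\pi E_z}+\mathcal O(1/K+K/L),$$
and the entry $\mathcal R_{xx}$ has mean $-1+o(1)$.

*Concentration.* McDiarmid's inequality [21] bounds the probability of an upward deviation $t$ by $\exp(-2t^2/\sum_ic_i^2)$, for a function of independent variables in which the $i$th variable affects the value by at most $c_i$. Here $c_i=4\pi h/K$. So $\mathcal R_{xx}$ exceeds its mean by $1/2$ with probability at most $e^{-K/(32\pi^2)}$.

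Otherwise, for large $n$, the final Bloch vector has negative $x$ component. The spins then have squared overlap at most $2^{-n}$ with $|+\rangle^{\otimes n}$. Thus $f=\operatorname{Tr}(U\rho U^\dagger\Pi)\in[0,1]$ satisfies
$$\mathbb Ef\le e^{-K/(32\pi^2)}+2^{-n}.$$
The cost is $f-1/K$, and $f$ has frequencies $0,\pm2$ in each angle. By Parseval's identity, every gradient variance is at most $4\mathbb Ef^2\le4\mathbb Ef$.

*The DLA.* Conjugate the $K$ generators by separate unitaries on $\mathcal V$. Failure to generate $\mathfrak{su}(\mathcal V)$ is a real-algebraic condition on the connected analytic manifold $\mathrm U(\mathcal V)^K$.

This condition does not hold everywhere. Each $-iH_t$ is a traceless involution, so we can choose $K-1$ diagonal conjugates that span the traceless diagonal matrices. We can choose the last conjugate to have no zero off-diagonal entry. Together they generate all root spaces.

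An arbitrarily small conjugation therefore makes $\mathfrak g=\mathfrak{su}(\mathcal V)$, which contains $iO$. By continuity, the stated bounds on $M_0$ and on the depth-$L$ variances persist. ∎

### G. Proof of Theorem 6

Let $k'$ be the other block. Since $P_k\sigma=\sigma$, passing from $b$ to $b'$ applies the palindrome $(P_kP_{k'})^{b'-b}P_k$ to $\sigma$. By Lemma 7 the result dominates $\sigma/d$. The same holds for $\tau$, so (7) gives the first claim.

For one QAOA layer, the cost is $f=\sum c_{jm}e^{i(j\beta+m\gamma)}$ with integers $|j|,|m|\le w$. Each generator has at most $d$ eigenvalues on $W$, so there are at most $d^2$ terms. If $E_0$ is the ground energy of $H_M$, then
$$|\partial_\beta\partial_\gamma f(0,0)|=2\langle\psi|H_C(H_M-E_0)H_C|\psi\rangle\ge2\Delta,$$
because $H_M$ has gap at least one. Cauchy–Schwarz and Parseval give
$$2\Delta\le\sum|jm\,c_{jm}|\le wd\Big(\sum j^2|c_{jm}|^2\Big)^{1/2}=wd\,\big(\mathbb E(\partial_\beta f)^2\big)^{1/2}.$$
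The same holds for $\gamma$. Thus $\mathrm{GradVar}_{0,0}\ge4\Delta^2/(w^2d^2)$ for both generators, and the first claim completes the proof. ∎

## Appendix: Proofs of Technical Lemmas

**Proof of Lemma 7.** By linearity, take $X=xx^T$, and put $Y=\Phi X$. Almost surely $gx$ lies in the range of $Y$. For any $y$,
$$|\langle y,x\rangle|=|\langle gy,gx\rangle|\le\|Y^{1/2}gy\|\,\|Y^{-1/2}gx\|.$$
Taking expectations and using Cauchy–Schwarz gives
$$\langle y,x\rangle^2\le\langle y,(\Phi^*Y)y\rangle\operatorname{Tr}(Y^{-1}Y)\le d\,\langle y,(\Phi^*\Phi X)y\rangle.\qquad∎$$

**Proof of Lemma 8.** Put $X_{K+1}=X$ and $X_j=P_jX_{j+1}$, so that $X_1=TX$. By Lemma 7 the ranges increase as $j$ decreases, so they all coincide. The range of $X_j$ is $G_j$-invariant. We may therefore restrict all the tori to the common range.

Since $X_j^{-1}$ commutes with $G_j$, we have $\operatorname{Tr}(X_j^{-1}X_{j+1})=\operatorname{Tr}(X_j^{-1}X_j)$. Write the eigenvalues of $X_j^{-1}X_{j+1}$ as $e^{s_i}$. Then
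$$\eta_j:=\log\det X_j-\log\det X_{j+1}=\sum_i(e^{s_i}-1-s_i)\ge0,$$
and $\sum_j\eta_j=\eta$.

If $e^s-1-s\le1$, then $s>-2$. In that range $e^s-1-s\ge s^2/4$, because the ratio $(e^s-1-s)/s^2$ is increasing and exceeds $1/4$ at $s=-2$. So for $\eta\le1$ we get $X_j\approx_{\delta_j}X_{j+1}$ with $\delta_j=2\sqrt{\eta_j}$.

For $g_j\in G_j$ this gives $g_j\cdot X_{j+1}\approx_{\delta_j}g_j\cdot X_j=X_j$. By induction, both $(g_1\cdots g_K)\cdot X$ and $X$ are within $\sum_j\delta_j\le2\sqrt{K\eta}$ of $X_1$. ∎

**Proof of Lemma 9.** Let $D=d^2$. The hypothesis implies $N\ge2D$. Let the tori act on the first factor of $W\otimes W$. For an orthonormal basis $(e_i)$ of $W$, put
$$\omega=\sum_ie_i\otimes e_i,\qquad\Gamma_t=(T^t\otimes\mathrm{id})(\omega\omega^T).$$
Lemma 7 in dimension $D$ gives $\Gamma_t\preceq D^K\Gamma_{t+1}$.

The map $T$ is a contraction on the $D$-dimensional space of matrices on $W$, so its eigenvalues $\lambda_1,\dots,\lambda_D$ lie in the unit disc. Newton interpolation and the Cayley–Hamilton theorem give
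$$T^N=\sum_{j=0}^{D-1}h_{N-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i\le j}(T-\lambda_i).$$
Here $h_{N-j}$ is the complete homogeneous symmetric polynomial, which has $\binom Nj$ monomials. Expanding and taking real parts, we get $T^N=\sum_{j<D}c_jT^j$ with
$$\sum_j|c_j|\le\sum_{j<D}(2N)^j\le(2N)^D.$$
Therefore $\Gamma_N\preceq(2ND^K)^D\,\Gamma_D$. It follows that $\Gamma_D,\dots,\Gamma_N$ have the same range, and that
$$\log\det\Gamma_N-\log\det\Gamma_D\le D^2\log(2ND^K)\le2Kd^4\log(2dN).$$

There are at least $N/2$ steps between $D$ and $N$. So for some $s<N$, the increment from $\Gamma_s$ to $\Gamma_{s+1}$ is at most $4Kd^4\log(2dN)/N=\delta^2/(16K)$. Lemma 8 gives $g\cdot\Gamma_s\approx_\delta\Gamma_s$ for every layer $g$.

For $Y\succeq0$, the positive map $\Gamma\mapsto\operatorname{Tr}_2[(1\otimes Y)\Gamma]$ commutes with the action of the tori and sends $\Gamma_s$ to $T^sY$. Hence $g\cdot T^sY\approx_\delta T^sY$. Now take $Y=T^{t-s}X$. ∎

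**Proof of Lemma 10.** *Contraction.* Fix $|z|\le z_3$ and a matrix $X$. Put $X_{K+1}=X$, $X_j=(P_j+zQ_j)X_{j+1}$, and
$$\mathcal D=\sum_j\|Q_jX_{j+1}\|^2,\qquad\mathcal E(Y)=\sum_j\|Q_jY\|^2.$$
By orthogonality,
$$\|X_1\|^2=\|X\|^2-(1-|z|^2)\mathcal D\le\|X\|^2-p\mathcal D/2.$$
Since $X_{j+1}-X_j=(1-z)Q_jX_{j+1}$, any two of the $X_j$ differ by at most $|1-z|\sqrt{K\mathcal D}$. The triangle inequality then gives, for every $i$,
$$\mathcal E(X_i)\le(1+K|1-z|)^2\mathcal D.$$

Expand $R_{z_2}=\prod_j(\mathrm{id}-pQ_j)$ and group the terms by their first and last indices. This gives
$$\mathcal N:=R_{z_2}-S=p^2\sum_{i<j}Q_i\Big(\prod_{i<m<j}(\mathrm{id}-pQ_m)\Big)Q_j.$$
Hence $|\langle Y,\mathcal NX\rangle|\le p^2K\sqrt{\mathcal E(Y)\mathcal E(X)}$. As $\mathcal E(Y)\le K\|Y\|^2$, also $\|\mathcal NX\|^2\le p^4K^3\mathcal E(X)$.

We have $|1-z|\ge p/2$ and $z_2^{-K}\le2$. So $|\phi(z)|\le8$ and
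$$|\phi(z)|\,(1+K|1-z|)^2\le2(2+pK)^2\le9.$$
Since $T_zX=X_1-\phi(z)\mathcal NX$, we conclude that
$$\|T_zX\|^2\le\|X\|^2-\tfrac p2\mathcal D+9p\big(2pK+8(pK)^3\big)\mathcal D\le\|X\|^2.$$

*Domination.* Let $|z|\le1/(3d)$. By Lemma 7, the identity is dominated by $dP_j$. So $P_j+zQ_j=z\,\mathrm{id}+(1-z)P_j$ is dominated by $(1+2d|z|)P_j$.

Both $S$ and $R_{z_2}$ are convex combinations of ordered subproducts of $T$, so each is dominated by $d^KT$. Also $|\phi(z)|\le|z|^K/2$ and $(d|z|)^K\le d|z|$. Thus $T_z$ is dominated by
$$\big((1+2d|z|)^K+d|z|\big)T,$$
and this coefficient is at most $e^{3Kd|z|}$. ∎
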